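# Widening Tails: A Tight Lower Bound for Dense Subgraph Power Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast does the edge count of a random set of nodes spread out as the set grows? The TAILF score of Hooi, Shin, Lamba and Faloutsos assumes that the upper tail of the degree-adjusted mass of a random $k$-set has location $\mu_0k^{\alpha}$ and scale $\sigma_0k^{\beta}$, with $\alpha=0.9$ and $\beta=0.8$. Can such laws persist as graphs grow? We prove that they cannot. If $\mu_0\ge0$ and $\beta<1$, they can fit every size from $k$ to $K$ only if $K/k$ is bounded. The bound depends on the exponents and the tolerance of the fit, but not on the graph or its weights. The exponent $\beta=1$ is attainable. Our tool is a Kolmogorov–Rogozin inequality for subgraph statistics, averaged over sizes. It (a) needs no assumption on the weights, (b) holds for statistics of every order, and (c) is optimal up to a factor depending only on the order.

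## Introduction

Is a dense set of 50 nodes more surprising than a somewhat less dense set of 5000? To decide, a score must know how normal variation changes with size. Hooi et al. (2020) fit a Generalized Pareto (GP) distribution to the upper tail of the adjusted mass of random $k$-sets. On eight graphs they find that its location and scale grow roughly like $k^{0.9}$ and $k^{0.8}$. These *Dense Subgraph Power Laws* determine the form of their TAILF score, which their TELLTAIL algorithm maximizes.

How far can this calibration be extended? One might hope that it holds at all scales for a suitable family of graphs, perhaps one with heavy-tailed degrees or nested communities. We show that no such family exists. The obstruction is that mass is a sum over *pairs* of nodes, which forces its distribution to widen at least linearly.

A variance calculation does not establish this. The variance may come from a few hubs that typical samples miss, and so it need not say anything about quantiles. We instead bound the probability of short intervals directly.

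The paper makes three contributions:

- **Lower bound:** On every loopless graph with nonnegative weights, a power law with nonnegative location and scale exponent $\beta<1$ fits only over a bounded ratio of sizes (Theorem 1, Corollary 1). Corollary 2 quantifies the resulting size bias of TAILF.
- **General inequality:** We bound the concentration of any statistic of order $r$, averaged over a window of sizes, in terms of its spread at one size (Theorem 2).
- **Tightness:** The inequality is optimal in all parameters other than $r$ (Theorem 3), and $\beta=1$ is attained. Neither the sign condition nor the averaging can be dropped.

Our constants are large. The results therefore limit how far the power laws can be extrapolated, and do not contradict the measurements on the eight datasets.

## Related Work

**Size calibration:** Leskovec, Lang, and Mahoney (2010) observe empirically that community scores favor particular sizes. Hooi et al. (2020) design TAILF to remove this bias. We know of no earlier constraint on its exponents.

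**Sums and U-statistics:** The Kolmogorov–Rogozin inequality (Rogozin 1961) and its refinement by Esseen (1968) show, without moment assumptions, that a sum of $j$ i.i.d. terms widens at least like $\sqrt j$. This is too slow to exclude $\beta=0.8$. The result closest to ours is that of Giné and Zinn (1994): if a U-statistic of order $r$ with a fixed kernel is stochastically bounded after division by $j^{r/2}$, then the kernel is square integrable and completely degenerate. Theorem 2 implies this. It is also non-asymptotic, uniform in the kernel, and valid for sampling without replacement. Other concentration function estimates assume finite variance (Bentkus and Götze 1999; Schein 2026) or treat Gaussian and log-concave inputs (Carbery and Wright 2001; Choudhary and Kuchibhotla 2026).

**Littlewood–Offord bounds and edge statistics:** Meka, Nguyen, and Vu (2016) derive anti-concentration of polynomials from sensitivity bounds for threshold functions (Kane 2014), and we build on that reduction. Optimal bounds are due to Kwan and Sauermann (2025) for point probabilities in degree two, and to Grebennikov (2026), presenting an argument found by GPT-6 Pro, in all degrees. The latter bound concerns intervals as wide as one coefficient. Covering a longer interval by these again gives only square-root growth. Kwan, Sudakov, and Tran (2019) and Jain et al. (2025) bound point probabilities of unweighted edge counts at a single size. We borrow their device of encoding a random set by independent bits. Our additions are the comparison between sizes, the optimal dependence on interval length, and a bound for intervals that move arbitrarily with some of the bits (Lemma 2).

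## Background: Three Known Tools

We use the following results without proof.

**Property 1 (Sensitivity; OpenAI 2026).** *Let $p$ be a real polynomial of degree at most $r$, let $Z=\mathbf 1\{p\ge0\}$, and let $u$ be uniform on $\{0,1\}^\nu$. Then*
$$\sum_{i=1}^{\nu}\Pr[Z(u)\ne Z(u\oplus e_i)]\le 8r\sqrt\nu .$$

Kane (2014) proved this up to a factor $O_r((\log 2\nu)^{O_r(1)})$. With his bound, our proofs give Theorem 2 with a cube root in place of the square root. That still suffices for Theorem 1 and Corollary 1.

**Property 2 (Hypercontractivity; O'Donnell 2014, Ch. 10).** *Take independent variables, each uniform on $q\ge2$ values. If $\psi$ is a sum of functions of at most $r$ variables each, then $\mathbb E\psi^4\le(9q)^r(\mathbb E\psi^2)^2$.*

Let $W$ be a sum of squares of such functions, with $\mathbb EW>0$. The Minkowski and Paley–Zygmund inequalities then give
$$\Pr\left[W>\tfrac12\mathbb EW\right]\ge\tfrac14(9q)^{-r}.\tag{1}$$

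**Property 3 (Kneser spectrum; Lovász 1979).** *If $B,B'$ are uniformly random disjoint $b$-subsets of an $n$-set, then every real function $\psi$ satisfies $\operatorname{Cov}(\psi(B),\psi(B'))\le\frac{b}{n-b}\operatorname{Var}\psi(B)$.*

The same holds for ordered $b$-tuples, because the orderings are independent given the sets. Now let $B_1,\dots,B_N$ be uniformly random disjoint $b$-tuples, and let $\psi$ take values in $[0,1]$ with mean $\theta$. Since $(N-1)b\le n-b$,
$$\operatorname{Var}\sum_{i=1}^N\psi(B_i)\le2N\theta.\tag{2}$$

## Problem Definition

Graphs are undirected and loopless, with nonnegative edge weights $A_{uv}$ of total $m>0$. Table 1 lists our notation.

| Symbol | Meaning |
|---|---|
| $V$, $n$, $d_v$ | Node set, its size, weighted degree of $v$ |
| $e(S)$ | Mass: total edge weight inside $S$ |
| $\tilde e(S)$ | Adjusted mass: $e(S)-(\sum_{v\in S}d_v)^2/(4m)$ |
| $f(S)$ | TAILF score: $(\tilde e(S)-\mu_0\lvert S\rvert^\alpha)/\lvert S\rvert^\beta$ |
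| $R_j$, $R'_j$ | Independent uniform $j$-subsets of $V$ |
| $Q(X,\lambda)$ | $\sup_x\Pr[x\le X\le x+\lambda]$ |

Table 1: Notation

We ask very little of a fitted location and scale, so that the lower bound does not depend on the GP family.

**Definition 1 (Fit).** *A pair $(\mu,\sigma)$ with $\sigma>0$ is an **$\epsilon$-fit** for $X$ if each of the events $X\le\mu$, $\ \mu\le X\le\mu+\sigma$, and $X\ge\mu+\sigma$ has probability at least $\epsilon>0$.*

Hooi et al. fit the top tenth of the distribution and report GP shapes $\xi\in[-0.13,-0.02]$. Their model gives probability $0.1$ to $X>\mu$, and probability $0.1(1+\xi)^{-1/\xi}\in[0.034,0.037]$ to $X>\mu+\sigma$. If these two predictions are correct to within $0.01$, then $(\mu,\sigma)$ is a $0.02$-fit.

**Problem 1 (Smallest Exponent).**
***Given:*** *a tolerance $0<\epsilon\le0.02$.*
***Find:*** *the least $\beta$ such that, for some $\alpha$ and for arbitrarily large $K/k$, there are a graph and constants $\mu_0\ge0$, $\sigma_0>0$ making $(\mu_0j^\alpha,\sigma_0j^\beta)$ an $\epsilon$-fit for $\tilde e(R_j)$ for all $k\le j\le K$.*

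The answer is $\beta=1$.

## Proposed Approach

### Introductory Example

Take two disjoint cliques of $n/2$ nodes each. A set with $a$ nodes in one and $b=j-a$ in the other has
$$\tilde e(S)=\frac{(a-b)^2}{4}-\frac{j(n-j)}{2n}.$$
Let $\zeta$ be standard normal. The hypergeometric central limit theorem gives, as $j\to\infty$ and uniformly in $n\ge2j$,
$$\frac{\tilde e(R_j)}{j(1-j/n)}\ \xrightarrow{d}\ \frac{\zeta^2-2}{4}.\tag{3}$$

On logarithmic axes, $j(1-j/n)$ has slope $0.9$ at $j=n/11$ and slope $0.8$ at $j=n/6$. Sublinear slopes thus appear locally, while over a wide range the growth is linear. We will show that no graph has slower long-range growth with a nonnegative location.

### Statistics of Order $r$

**Definition 2.** *A **statistic of order $r\ge1$** is a function $F(S)=\sum_{T\subseteq S,\,|T|\le r}h(T)$, where $h$ is any real function. Its **leading part** is $U(S)=\sum_{T\subseteq S,\,|T|=r}h(T)$. It is **homogeneous** if $F=U$.*

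Mass is homogeneous of order 2, and the number of $r$-cliques is homogeneous of order $r$. Adjusted mass has order 2, with
$$\tilde e(S)=\underbrace{\sum_{\{u,v\}\subseteq S}\Big(A_{uv}-\frac{d_ud_v}{2m}\Big)}_{U(S)}-\sum_{v\in S}\frac{d_v^2}{4m}\ \le\ U(S).\tag{4}$$

The idea of the proof is as follows. Suppose that $U$ fluctuates by $t$ on $k$-sets. Assemble a much larger set from blocks of at most $k$ nodes, each switched by a random bit. Then $F$ becomes a polynomial in the bits, with top coefficients of size about $t$. A group of about $L$ bits carries about $L^r$ such coefficients, so it moves $F$ by $tL^{r/2}$. With many disjoint groups, $F$ is unlikely to land in any given interval of that length.

## Theoretical Results

Proofs are collected in the supplementary section at the end.

### Linear Growth

**Theorem 1 (Linear Growth).** *Let $1\le k\le K\le n$. Suppose that $(\mu(j),\sigma(j))$ is an $\epsilon$-fit for $X_j$ for every $k\le j\le K$. Maxima below are over this range.*

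*(i) If $X_j=U(R_j)$ for a homogeneous statistic of order $r$, then*
$$\max_j\sigma(j)\ge c_{r,\epsilon}\,(K/k)^{r/2}\,\sigma(k).$$

*(ii) If $X_j=\tilde e(R_j)$ and all $\mu(j)\ge0$, then*
$$\max_j\,(\mu(j)+\sigma(j))\ge c_\epsilon\,(K/k)\,(\mu(k)+\sigma(k)).$$

*(iii) If $X_j=\tilde e(R_j)$ and $\mu(j)=\mu_0j^\alpha$ with $\mu_0\ge0$ and $\alpha\in\mathbb R$, then*
$$\max_j\sigma(j)\ge c_{\alpha,\epsilon}\,(K/k)\,\sigma(k).$$

*The constants are positive and depend only on their subscripts.*

Part (i) covers unadjusted mass and clique counts, with no restriction on the location. The other two parts apply to the power laws.

**Corollary 1 (Bounded Range).** *Let $\mu_0\ge0$, $\alpha\in\mathbb R$ and $\beta<1$. If $(\mu_0j^\alpha,\sigma_0j^\beta)$ is an $\epsilon$-fit for $\tilde e(R_j)$ for all $k\le j\le K$, then $K/k\le C_{\alpha,\beta,\epsilon}$.*

*If there are $\epsilon$-fits on this range that are merely within a factor $\Lambda$ of $(\mu_0j^{0.9},\sigma_0j^{0.8})$ in each coordinate, then $\Lambda\ge c_\epsilon(K/k)^{0.05}$.*

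### Anti-concentration Across Sizes

Put $\phi_t(x)=\min\{1,x^2/t^2\}$. We measure the magnitude and the spread of the leading part at size $k$ by
$$\eta_0=\mathbb E\,\phi_t(U(R_k)),\qquad\eta_1=\mathbb E\,\phi_t\big(U(R_k)-U(R'_k)\big).$$
For an interval length $\lambda$, let
$$\Gamma(\eta)=\frac1\eta+\Big(\frac{\lambda^2}{t^2\eta}\Big)^{1/r},\qquad\Gamma(0)=\infty .$$

**Theorem 2 (Anti-concentration).** *Let $F$ be a statistic of order $r$. Let $1\le k\le n$, $t>0$ and $\lambda\ge0$, and let $J\subseteq\{0,\dots,n\}$ consist of $w\ge1$ consecutive integers. Then:*

*(a) for every closed interval $I$ of length $\lambda$,*
$$\frac1w\sum_{j\in J}\Pr[F(R_j)\in I]\le C_r\sqrt{\frac kw\,\Gamma(\eta_0)}\,;$$

*(b) for intervals chosen separately at each size,*
$$\boxed{\ \frac1w\sum_{j\in J}Q(F(R_j),\lambda)\le C_r\sqrt{\frac kw\,\Gamma(\eta_1)}\ }$$

For $r=1$, the right side of (b) has the form of Esseen's bound.

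Theorem 2 also holds for U-statistics $U_j$ of i.i.d. samples: draw the population i.i.d. and let $n\to\infty$. Suppose that $\limsup_w\frac1w\sum_{j\le w}\Pr[|U_j|\le Mj^{r/2}]=q>0$. Apply (a) with $\lambda=2Mw^{r/2}$, and let $w\to\infty$ and then $t\to\infty$. This gives $\mathbb EU_k^2\le C_rM^2q^{-2r}k^r$ for all $k$. Taking $k=r$ shows that the kernel is square integrable, and Hoeffding's variance formula then forces complete degeneracy. So the conclusion of Giné and Zinn follows from any $q>0$, without stochastic boundedness.

For TAILF itself, no fit needs to be assumed.

**Corollary 2 (Size Bias).** *Let $\mu_0\ge0$, $\ 0\le\alpha,\beta\le\gamma<1$, $\ \tau>0$ and $1\le k\le K\le n$. If $\pi=\Pr[f(R_k)\ge\tau]>0$, then, with $C$ an absolute constant,*
$$\frac1K\sum_{j=1}^K\Pr\big[\,|f(R_j)|\le\tau\,\big]\le\frac{C}{\sqrt\pi}\Big(\frac kK\Big)^{(1-\gamma)/2}.$$

In words, if a threshold $\tau$ flags a fixed fraction of random $k$-sets, then at most much larger sizes nearly all random sets score outside $[-\tau,\tau]$.

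### Optimality

**Theorem 3 (Optimality).** *For all $k\ge r$, $w\ge1$, $t>0$, $\lambda\ge0$ and $0<\eta\le1$, there is a statistic $F$ of order $r$, on a sufficiently large node set, with $\eta_0,\eta_1\in[c_r\eta,\eta]$ and*
$$\Pr\big[\,|F(R_j)|\le\lambda/2\,\big]\ge c_r\min\Big\{1,\sqrt{\tfrac kw\,\Gamma(\eta)}\Big\}\qquad\text{for all }1\le j\le w.$$

## Examples

Three explicit graphs settle the remaining questions:

- **Q1. Exponent:** is $\beta=1$ attained?
- **Q2. Sign:** is a nonnegative location needed?
- **Q3. Averaging:** does Theorem 2 hold at each single size?

### Q1. Exponent

For the two cliques, $(j/8,j/8)$ is a $0.02$-fit for $\tilde e(R_j)$ whenever $k_0\le j\le n/2$, where $k_0$ is an absolute constant. To see this, put $s=1-j/n\in[\frac12,1]$. By (3), the three events correspond in the limit to $\zeta^2$ lying below, inside and above $[2+\frac1{2s},\,2+\frac1s]$. The density of $\zeta^2$ is decreasing, so their probabilities are at least
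$$\Pr[\zeta^2\le2.5]>0.8,\qquad\Pr[3\le\zeta^2\le3.5]>0.021,\qquad\Pr[\zeta^2\ge4]>0.045.$$

Together with Corollary 1, this solves Problem 1. The graph is regular, so $e(R_j)$ is a deterministic shift of $\tilde e(R_j)$. All three parts of Theorem 1 are therefore tight for $r=2$.

### Q2. Sign

Take one clique of $n/2$ nodes and $n/2$ isolated nodes. A set with $a$ clique nodes has $\tilde e(S)=-a/2+a^2/n$. For $j\le\sqrt n$ and $j\to\infty$, the variable $(\tilde e(R_j)+j/4)/(\sqrt j/4)$ is asymptotically standard normal. Hence $(-j/4,\sqrt j/4)$ is a $0.02$-fit over an unbounded ratio of sizes. The condition $\mu_0\ge0$ is thus necessary. The locations fitted by Hooi et al. are positive.

### Q3. Averaging

Take a hub $u$ and $2K-1$ other nodes. Give $K$ of the others the mark $\omega_v=1$, and the rest the mark $0$. Set $A_{vv'}=\omega_v+\omega_{v'}$ between non-hubs, and $A_{uv}=(K-2)(1-\omega_v)$.

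Every $K$-set containing the hub has mass exactly $(K-1)(K-2)$, so $Q(e(R_K),0)\ge\frac12$. But for $k=2$ and $t=1$ we have $\eta_1\to\frac58$ as $K\to\infty$. By Theorem 2, the average of $Q(e(R_j),0)$ over all sizes is $O(K^{-1/2})$. An individual size can therefore be exceptional.

## Conclusion

Sublinear power laws may describe subgraph masses over a limited range of sizes, but they cannot calibrate TAILF over an unlimited one. We have shown:

- **Lower bound:** With a nonnegative power-law location, a calibration valid over unbounded ratios of sizes needs scale exponent at least 1.
- **General inequality:** This follows from a size-averaged Kolmogorov–Rogozin inequality for statistics of any order.
- **Tightness:** Two cliques attain exponent 1, and the inequality is optimal up to a factor depending on the order.

## Supplementary Material: Proofs

Unless indicated otherwise, $c$ and $C$ are positive constants that depend only on $r$ and may change between occurrences. Bits are independent and uniform on $\{0,1\}$.

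### Polynomials and Moving Intervals

The first lemma is a standard reduction, going back to Peres (2004).

**Lemma 1 (Group Sensitivity).** *Partition the bits $z$ into $\nu$ groups, and let $z^{(g)}$ be $z$ with group $g$ resampled. If $Z=\mathbf 1\{p\ge0\}$ or $Z=\mathbf 1\{p>0\}$ with $\deg p\le r$, then $\sum_g\Pr[Z(z)\ne Z(z^{(g)})]\le8r\sqrt\nu$.*

*Proof.* The strict case follows from the other by negating $p$. Let $z'$ be an independent copy of $z$. For $u\in\{0,1\}^\nu$, let $z^u$ take group $g$ from $z'$ if $u_g=1$, and from $z$ otherwise. For fixed $z,z'$, the function $p(z^u)$ has degree at most $r$ in $u$. For uniform $u$, the pair $(z^u,z^{u\oplus e_g})$ has the law of $(z,z^{(g)})$. Apply Property 1 in $u$ and average over $z,z'$. ∎

**Lemma 2 (Moving Interval).** *Let $p$ be multilinear of degree at most $r$ in bits $z=(x,y)$. Suppose that there are $\nu\ge1$ disjoint groups of bits with the following property: in each group, the squared coefficients of the degree-$r$ monomials that lie inside the group and contain an $x$-bit sum to more than $2\cdot4^r\lambda^2$. Then, for arbitrary closed intervals $I(y)$ of length $\lambda$,*
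$$\Pr[p(x,y)\in I(y)]\le C/\sqrt\nu .$$

*Proof.* Condition on the bits outside the groups. This leaves the specified coefficients unchanged. Put $\kappa=\frac14\,18^{-r}$, and let $\mathbb E_g$ denote averaging over all bits of group $g$.

Let $W_g(z)$ be the variance of $p$ over the $x$-bits of group $g$, with all other bits fixed. Expand $p=\sum_Tp_T\prod_{i\in T}(2x_i-1)$, where $T$ ranges over sets of these $x$-bits and $p_T$ depends only on the other bits. Then $W_g=\sum_{T\ne\emptyset}p_T^2$, which has degree at most $2r$.

A degree-$r$ monomial inside the group with coefficient $a$ has Fourier coefficient $2^{-r}a$, whatever the bits outside the group are. Parseval's identity therefore gives $\mathbb E_gW_g>2\lambda^2$ everywhere. By (1), the indicator $Z_g=\mathbf 1\{W_g>\lambda^2\}$ satisfies $\mathbb E_gZ_g\ge\kappa$ everywhere.

*Step 1: usually many $Z_g$ equal 1.* The operators $\Delta_g=\mathrm{Id}-\mathbb E_g$ are commuting orthogonal projections on $L^2$. Hence
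$$\Big\|\sum_g\Delta_gZ_g\Big\|_2^2=\sum_{g,g'}\langle\Delta_{g'}Z_g,\Delta_gZ_{g'}\rangle\le\sum_{g,g'}\|\Delta_{g'}Z_g\|_2^2\le8r\nu^{3/2}.$$
The last step uses $\|\Delta_{g'}Z_g\|_2^2=\frac12\Pr[Z_g(z)\ne Z_g(z^{(g')})]$ and Lemma 1 in degree $2r$. Since $\sum_gZ_g\ge\kappa\nu+\sum_g\Delta_gZ_g$, Chebyshev's inequality gives
$$\Pr\Big[\sum_gZ_g<\kappa\nu/2\Big]\le\frac{32r}{\kappa^2\sqrt\nu}.\tag{5}$$

*Step 2: each such group can move $p$ out of the interval.* Let $H$ be the event $p(x,y)\in I(y)$. Let $H_g$ be the same event after resampling only the $x$-bits of group $g$. Condition on all bits except these, which determines both $Z_g$ and $I(y)$.

If $Z_g=1$, the mean squared distance from $p$ to the midpoint of $I(y)$ exceeds $\lambda^2$. By (1), the resampled value then lies outside $I(y)$ with probability at least $\kappa$. The events $H$ and $H_g$ are conditionally independent, so $\Pr[H\setminus H_g]\ge\kappa\,\mathbb E[\mathbf 1_HZ_g]$.

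For fixed $y$, the indicator $\mathbf 1_H$ is a difference of two threshold functions of degree at most $r$ in $x$. Lemma 1 gives $\sum_g\Pr[H\setminus H_g]\le16r\sqrt\nu$. Consequently
$$\Pr\Big[H\text{ and }\sum_gZ_g\ge\kappa\nu/2\Big]\le\frac{2}{\kappa\nu}\sum_g\mathbb E[\mathbf 1_HZ_g]\le\frac{32r}{\kappa^2\sqrt\nu}.$$
Adding (5) completes the proof. ∎

### From One Sample to Blocks

For disjoint sets $B_0,\dots,B_r$, define
$$D(B_1,\dots,B_r)=\sum_{v_1\in B_1,\dots,v_r\in B_r}h(\{v_1,\dots,v_r\}),$$
$$Y(B_0,\dots,B_r)=D(B_1,B_2,\dots,B_r)-D(B_0,B_2,\dots,B_r).$$
The next lemma uses random coloring, a standard decoupling device (de la Peña and Giné 1999).

**Lemma 3 (Decoupling).** *Let $3k\le n$. In each case below there are sizes $s_0,\dots,s_r$ with $s_1+\dots+s_r=k$ such that uniformly random disjoint sets of these sizes satisfy:*

*(a) $s_0=0$ and $\mathbb E\phi_t(Y)\ge c\eta_0$;*

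*(b) $s_0=s_1$ and $\mathbb E\phi_t(Y)\ge c\eta_1$.*

*Proof.* We use $\phi_t(ax)\ge a^2\phi_t(x)$ for $0\le a\le1$, and $\phi_t(x_1+\dots+x_N)\le N\sum_i\phi_t(x_i)$.

(a) List $R_k$ in random order. Color the positions $1,\dots,k$ independently and uniformly with $r$ colors, and let $B_i$ be the nodes of color $i$. Given the list, $D(B_1,\dots,B_r)$ is a sum of functions of $r$ color variables each, with mean $(r!/r^r)U(R_k)$. By (1), the conditional expectation of $\phi_t(D)$ is at least $c\,\phi_t(U(R_k))$. For $r=1$ this is immediate, as $D=U(R_k)$. Thus $\mathbb E\phi_t(D)\ge c\eta_0$. Some fixed coloring of the positions achieves this bound, and we take its class sizes.

(b) Draw $R''_k$ uniformly among the $k$-sets disjoint from $R_k\cup R'_k$. By symmetry, $(R_k,R''_k)$ and $(R'_k,R''_k)$ are both uniform disjoint pairs. Hence $\mathbb E\phi_t(U(R_k)-U(R''_k))\ge\eta_1/4$.

List $R_k$ and $R''_k$ in random order, and apply one coloring of the positions to both lists. The argument of (a) gives uniformly random disjoint sets $B_i,B'_i$, with $|B_i|=|B'_i|=s_i$, such that
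$$\mathbb E\,\phi_t\big(D(B_1,\dots,B_r)-D(B'_1,\dots,B'_r)\big)\ge c\eta_1.$$
Write this difference as a telescoping sum of $r$ terms, each changing one argument. For one of these terms, the expectation of $\phi_t$ is at least $c\eta_1/r^2$. Since $D$ is symmetric, we can relabel so that this term changes the first argument. ∎

### Proof of Theorem 2

We treat both parts together. Let $\eta=\eta_0$ in (a) and $\eta=\eta_1$ in (b). Assume $\eta>0$, and write $\Gamma=\Gamma(\eta)\ge1$. For $0\le j\le n$, let $I_j=I$ in (a), and let $I_j$ be any closed interval of length $\lambda$ in (b). With $q_j=\Pr[F(R_j)\in I_j]$, we must show
$$\sum_{j\in J}q_j\le C\sqrt{kw\Gamma}.\tag{6}$$
Steps 1–4 assume $J\subseteq[w,n-w]$. Step 5 removes this assumption.

*Step 1: parameters.* Put $L=\lceil C'\Gamma\rceil$ and $\nu=\lfloor w/(2kL)\rfloor$, where $C'$ is large in terms of $r$. If $\nu=0$, then $w\le\sqrt{2kLw}$ and (6) is trivial. Otherwise $n\ge2w\ge4k$. Take the sizes $s_i$ from the matching case of Lemma 3, and let $\theta=\mathbb E\phi_t(Y)\ge c\eta$. We choose $C'$ so that
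$$L\theta\ge16\qquad\text{and}\qquad\tfrac12t^2\theta L^r>2\cdot4^r\lambda^2.\tag{7}$$

*Step 2: encoding by bits.* Fix an integer $b$ with $\min J-w\le b\le\max J$. Draw uniformly random disjoint sets $S_0$ of size $b$ and $B_{g,l,i}$ of size $s_i$, for $1\le g\le\nu$, $\ l\in\mathbb Z_L$ and $0\le i\le r$. They fit in $V$ because $b+2k\nu L\le b+w\le n$.

Independently draw bits $z_{g,l,i}$ for $1\le i\le r$, grouped by $g$. Let $S(z)$ be the union of

- $S_0$,
- every $B_{g,l,i}$ with $i\ge1$ and $z_{g,l,i}=1$, and
- every $B_{g,l,0}$ with $z_{g,l,1}=0$.

The membership indicator of each node is constant or affine in one bit. So $p(z)=F(S(z))$ is a multilinear polynomial of degree at most $r$. For $\mathbf l\in\mathbb Z_L^r$, the coefficient of $z_{g,l_1,1}\cdots z_{g,l_r,r}$ comes only from $r$-sets with one node controlled by each of these bits. It equals
$$Y_{g,\mathbf l}=Y(B_{g,l_1,0},B_{g,l_1,1},B_{g,l_2,2},\dots,B_{g,l_r,r}).$$

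In (a), declare all bits to be $x$-bits. In (b), declare the bits with $i=1$ to be $x$-bits and the rest $y$-bits. Since $s_0=s_1$ in (b), the size $|S(z)|$ then depends only on $y$. In both cases $I_{|S(z)|}$ is a function of $y$ alone, and each monomial above contains an $x$-bit.

*Step 3: many groups have large coefficients.* Let $N_g=\sum_{\mathbf l}\phi_t(Y_{g,\mathbf l})$, which has mean $\theta L^r$. Call $g$ *rich* if $N_g\ge\theta L^r/2$.

Partition $\mathbb Z_L^r$ into the $L^{r-1}$ cosets of the subgroup generated by $(1,\dots,1)$. The $L$ terms in one coset use disjoint sets of nodes, so by (2) their sum has variance at most $2L\theta$. The standard deviation of $N_g$ is therefore at most $L^{r-1}\sqrt{2L\theta}$. By Chebyshev's inequality and (7), $g$ fails to be rich with probability at most $8/(L\theta)\le\frac12$.

Different groups also use disjoint sets of nodes. Applying (2) to the indicators of richness, we find that at least $\nu/4$ groups are rich, except with probability $32/\nu$. A rich group has $\sum_{\mathbf l}Y_{g,\mathbf l}^2\ge t^2N_g>2\cdot4^r\lambda^2$, by (7). Conditioning on the sets and applying Lemma 2 to the rich groups gives
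$$\Pr\big[F(S(z))\in I_{|S(z)|}\big]\le\frac{32}\nu+\frac C{\sqrt\nu}\le\frac{C}{\sqrt\nu}.\tag{8}$$

*Step 4: summing over sizes.* Given $z$, the set $S(z)$ is uniform among sets of size $b+M(z)$. Here $0\le M(z)\le w$, and $M$ does not depend on $b$. So (8) says that $\mathbb E\,q_{b+M}\le C/\sqrt\nu$. For each value of $M$, the integers $b+M$ cover $J$ as $b$ runs over its $2w$ permitted values. Hence $\sum_{j\in J}q_j\le2wC/\sqrt\nu$. Since $\nu\ge w/(4kL)$, this is (6).

*Step 5: arbitrary windows.* The sizes $0$ and $n$ contribute at most 2 to (6). Split the rest of $J$ at $n/2$. Split each half further according to the dyadic interval $[2^i,2^{i+1})$ that contains $\min\{j,n-j\}$.

A nonempty piece has length $w'\le\min\{2^i,n/2\}$ and lies in $[w',n-w']$. It therefore contributes at most $C\sqrt{kw'\Gamma}$. In each half, at most two pieces have $2^i>w$. The others satisfy $\sum\sqrt{w'}\le\sum_{2^i\le w}2^{i/2}\le4\sqrt w$. Summing over the pieces proves (6). ∎

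### Proof of Theorem 1

Constants may now depend on $\epsilon$. Suppose that, in either part of Theorem 2, the left side is at least $\epsilon$ and the relevant $\eta$ is at least $\epsilon^2$. Then $\epsilon^2w/k\le C\big(\epsilon^{-2}+(\lambda/(t\epsilon))^{2/r}\big)$. Once $w/k$ exceeds a constant, this yields
$$\lambda\ge c\,(w/k)^{r/2}\,t.\tag{9}$$

Each maximum in the theorem includes $j=k$. By shrinking the constants, we may therefore assume that $K/k$ exceeds any given constant. Let $J$ be the set of integers in $(K/2,K]$, so that $w\ge K/2$. Let $\sigma^*=\max_j\sigma(j)$.

**(i)** Use part (b) with $t=\sigma(k)$ and $\lambda=\sigma^*$. The first and third events of Definition 1 at size $k$ give $\eta_1\ge\epsilon^2$. The second event gives $Q(X_j,\lambda)\ge\epsilon$ on $J$. Now apply (9).

**(ii)** Use part (a) with $F=\tilde e$, $\ t=\mu(k)+\sigma(k)$ and $I=[0,\max_j(\mu(j)+\sigma(j))]$. We have $\Pr[X_j\in I]\ge\epsilon$ on $J$. By (4), $\eta_0\ge\Pr[X_k\ge t]\ge\epsilon$. Now apply (9).

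**(iii)** First let $\alpha\in\{0,1,2\}$. Then $F(S)=\tilde e(S)-\mu_0|S|^\alpha$ has order 2. By (4) and the identity $|S|^2=2\binom{|S|}2+|S|$, its terms of order below 2 are nonpositive. Its leading part is thus at least $F$. Use part (a) with $t=\sigma(k)$ and $I=[0,\sigma^*]$, as in (ii).

Now let $\alpha\notin\{0,1,2\}$. We claim that
$$\mu(K)<\delta^{-12}\sigma^*\tag{10}$$
for a small constant $\delta=\delta(\alpha,\epsilon)\in(0,\frac12)$. The reason is that a statistic of order 2 cannot closely follow a curve with nonzero third derivative. We may assume $K\ge3\delta^{-4}$.

Suppose that (10) fails. Let $J'\subseteq J$ consist of the last $w'=\lceil\delta^3K\rceil$ sizes, and put $k'=\lceil\delta^4K\rceil\ge3$. Let $P$ be the cubic Taylor polynomial of $\mu$ at $K$. On $J'$ we have $|\mu(j)-P(j)|\le C_\alpha\delta^{12}\mu(K)$. So the order-3 statistic $F(S)=\tilde e(S)-P(|S|)$ satisfies
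$$\Pr\big[\,|F(R_j)|\le(C_\alpha+1)\delta^{12}\mu(K)\,\big]\ge\epsilon\qquad(j\in J').$$
Its leading part is $-\mu'''(K)\binom{|S|}3$. At size $k'$, this has the deterministic absolute value
$$t=|\alpha(\alpha-1)(\alpha-2)|\,\frac{\mu(K)}{K^3}\binom{k'}3\ge c_\alpha\delta^{12}\mu(K).$$

Part (a) therefore applies to $J'$ and $k'$, with $r=3$, $\eta_0=1$ and $\lambda/t\le2(C_\alpha+1)/c_\alpha$. But $w'/k'\ge1/(2\delta)$, so (9) gives $\lambda/t\ge c\,\delta^{-3/2}$. For small $\delta$ this is a contradiction, which proves (10).

On $J$ we have $\mu(j)\le2^{|\alpha|}\mu(K)$. By (10), each $X_j$ with $j\in J$ lies in $I=[0,(2^{|\alpha|}\delta^{-12}+1)\sigma^*]$ with probability at least $\epsilon$. Apply part (a) to $\tilde e$ with $t=\sigma(k)$. By (4) and $\mu(k)\ge0$, we have $\eta_0\ge\epsilon$, and (9) finishes the proof. ∎

### Proofs of the Corollaries

For Corollary 1, part (iii) of Theorem 1 gives $(K/k)^{\max\{\beta,0\}}\ge c_{\alpha,\epsilon}K/k$, which bounds $K/k$. For the approximate laws, part (ii) gives $\Lambda^2(K/k)^{0.9}\ge c_\epsilon K/k$.

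For Corollary 2, put $t=\mu_0k^\alpha+\tau k^\beta$. By (4), $\eta_0\ge\pi$. If $j\le K$ and $|f(R_j)|\le\tau$, then
$$|\tilde e(R_j)|\le\mu_0K^\alpha+\tau K^\beta\le t(K/k)^\gamma.$$
Apply Theorem 2(a) with $r=2$, $\ J=\{1,\dots,K\}$ and $\lambda=2t(K/k)^\gamma$. For these values $\Gamma(\eta_0)\le3(K/k)^\gamma/\pi$. ∎

### Proof of Theorem 3

By scaling, take $t=1$. Give the nodes marks $\omega_v\in\{-1,0,1\}$ in asymptotic proportions $\rho/2$, $1-\rho$, $\rho/2$. Here $\rho=\theta/k$, and $\theta\le\frac14$ is chosen below. Write $\omega(S)=\sum_{v\in S}\omega_v$. As $n\to\infty$, the marks of any fixed number of sampled nodes converge in total variation to i.i.d. marks. It therefore suffices to compute with i.i.d. marks, at the cost of a factor 2.

For $j\le w$, the law of $\omega(R_j)$ is symmetric and log-concave on $\mathbb Z$, with variance at most $\rho w$. By Chebyshev's inequality, it has mass at least $\frac34$ within $2\sqrt{\rho w}$ of zero. Its point masses decrease away from zero, so for every $a\ge0$,
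$$\Pr\big[\,|\omega(R_j)|\le a\,\big]\ge c\min\Big\{1,\ (1+a)\sqrt{\tfrac k{\theta w}}\Big\}.\tag{11}$$

In both constructions below, $U$ is integer-valued and $\pi=\Pr[U(R_k)\ne0]\le\eta/4$. Thus $\eta_0=\pi$ and $\pi\le2\pi(1-\pi)\le\eta_1\le2\pi$.

*First term of $\Gamma$.* Take $\theta=\eta/4$. Let $h(T)=\omega(T)$ for $|T|=r$, and $h(T)=0$ otherwise. Then $F(S)=U(S)=\binom{|S|-1}{r-1}\omega(S)$ for nonempty $S$. For $U(R_k)\ne0$ it is necessary to sample at least one nonzero mark, and sufficient to sample exactly one. Hence $\theta/2\le\pi\le\theta$. By (11) with $a=0$,
$$\Pr[F(R_j)=0]\ge c\min\Big\{1,\sqrt{k/(\eta w)}\Big\}.$$

*Second term of $\Gamma$.* Take $\theta=\eta^{1/r}/4$ and $F(S)=\omega(S)^r/r!$. This statistic has order $r$, with $h(T)=\prod_{v\in T}\omega_v$ for $|T|=r$. For $U(R_k)\ne0$ it is necessary to sample at least $r$ nonzero marks, and sufficient to sample exactly $r$. Hence $\frac12(\theta/r)^r\le\pi\le\theta^r$. By (11) with $a=(\lambda/2)^{1/r}$,
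$$\Pr\big[\,|F(R_j)|\le\lambda/2\,\big]\ge c\min\Big\{1,\sqrt{(k/w)\,(\lambda^2/\eta)^{1/r}}\Big\}.$$

Choose the construction that corresponds to the larger term of $\Gamma(\eta)$. ∎
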